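# A sharp threshold for a value function criterion in nonsmooth Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Jin and Takeuchi choose the Tikhonov parameter by minimizing $F(\eta)^{1+\gamma}/\eta$, where $F$ is the value function. Their a posteriori error estimates contain a factor that can blow up as the noise level $\delta$ tends to zero. We divide their criterion by $F(2\eta)^\gamma$ and prove, under a variational source condition, an a posteriori estimate without such a factor and without any condition on the noise. The data fitting term is a power of a Banach space norm, and neither linearity nor convexity is needed. Each exact solution has an explicit threshold $\gamma^\dagger\in[0,\infty]$. For $\gamma>\gamma^\dagger$ the rule attains the rate of the discrepancy principle for arbitrary noise of unknown level, and for $\gamma<\gamma^\dagger$ it does not converge. For linear convex problems the threshold is finite under the standard source condition. Under a weak noise condition, a two-step procedure selects $\gamma$ from the data, converges without a source condition, and retains the rate whenever $\gamma^\dagger$ is finite.

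**keywords:** regularization parameter, nonsmooth functional, value function, heuristic rule, error estimate

## 1 Introduction

Let $X$ and $Y$ be Banach spaces and $K:X\to Y$. We study the recovery of a solution $x^\dagger$ of $Kx=y^\dagger$ from data with $\|y^\delta-y^\dagger\|\le\delta$, where $\delta>0$ is unknown. Tikhonov regularization computes a minimizer $x_\eta^\delta$ of

$$\mathcal J_\eta(x)=\phi(x,y^\delta)+\eta\psi(x),\qquad \phi(x,y)=\tfrac1p\|Kx-y\|^p,\quad 1\le p<\infty,$$

with a penalty $\psi:X\to[0,\infty]$. This includes the $L^2$-TV, $L^2$-$\ell^1$ and $L^1$-TV formulations. The problem is to choose $\eta$ from $y^\delta$ alone.

Ito, Jin and Takeuchi [13] proposed minimizing a constant multiple of $\Phi_\gamma(\eta)=F(\eta)^{1+\gamma}/\eta$, where $F(\eta)=\inf_x\mathcal J_\eta(x)$. Let $\eta_\Phi$ be the resulting parameter and $\delta_*$ the norm of the residual. For quadratic data fitting in a Hilbert space, linear $K$, convex $\psi$ and $\xi=K^*w\in\partial\psi(x^\dagger)$, they bound the Bregman distance by

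$$D_\xi(x^\delta_{\eta_\Phi},x^\dagger)\le C\Big(1+\frac{F(\delta)^{1+\gamma}}{F(\eta_\Phi)^{1+\gamma}}\Big)\max\{\delta,\delta_*\}.\tag{1}$$

They give analogous estimates for quadratic and $\ell^1$ penalties [13, Theorems 3.5–3.7], and for several penalties in [14]. The criterion is closely related to Regińska's rule [21]. For that rule, Gockenbach and Gorgin [6] proved weak convergence in Hilbert spaces when enough of the noise lies outside the range of $K$, and norm convergence of a modification under additional smoothness.

More is known about the Hanke–Raus rule [8], which B. Jin and Lorenz [15] extended to convex penalties. In Banach spaces, for $p>1$ and under a variational source condition with index function $\omega$, Q. Jin [16] proved

$$D_\xi\le C\big(1+(\delta/\delta_*)^p\big)\big(\delta^p+\omega(\delta+\delta_*)\big).\tag{2}$$

He removes the first factor and obtains convergence by assuming

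$$\|Kx-y^\delta\|\ge\kappa\delta\quad\text{for all admissible }x,\tag{3}$$

with a fixed $\kappa>0$. In the linear Hilbert space theory, optimal rates for heuristic rules follow from a Muckenhoupt condition on the noise together with a regularity condition on $x^\dagger$ [17, 18]. Kindermann and Raik [19] obtained the Bregman rate $O(\delta)$ for convex penalties under the source condition, an auto-regularization condition on the noise and a further regularity assumption. All these convergence results restrict the noise. Exact penalization [3], like the related square-root lasso [2], needs no noise level. It gives the Bregman rate $O(\delta)$ for arbitrary noise, but uses the source condition $K^*w\in\partial\psi(x^\dagger)$ and a bound on $\|w\|$.

In this paper we fix $\bar\eta>0$ and minimize over $[0,\bar\eta]$ the function

$$\Lambda_\gamma(\eta)=2^\gamma\,\frac{F(\eta)^{1+\gamma}}{\eta\,F(2\eta)^\gamma},\qquad\gamma>0.\tag{4}$$

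We assume the usual compactness and semicontinuity, and that $x^\dagger$ is a $\psi$-minimizing solution with $0<\psi(x^\dagger)<\infty$. The operator may be nonlinear and the penalty nonconvex. The main results are as follows.

1. Under a variational source condition, the error is at most $C\omega(\max\{\delta,\delta_*\})$ for all data with small $\delta$ (Theorem 3.1). The first factors in (1) and (2) thus disappear without a noise condition.
2. There is an explicit threshold $\gamma^\dagger\in[0,\infty]$, determined by the exact data. If $\gamma>\gamma^\dagger$, then $\delta_*\le C\delta$ for **all** data. The error bound then becomes $O(\omega(\delta))$, the rate of the discrepancy principle with known $\delta$ [11]. If $\gamma<\gamma^\dagger$, the rule does not converge (Theorem 3.2). The hypotheses of (1) already imply $\gamma^\dagger<\infty$.
3. A two-step procedure computes $\gamma$ from $F$. Under the noise condition (16), it converges for every $x^\dagger$, and it retains the rate whenever $\gamma^\dagger<\infty$ (Theorem 4.1). Condition (16) follows from (3), even with $\kappa\delta$ replaced by $e^{-o(1/\delta)}$. For linear, nonsurjective $K$ and a polynomially coercive functional, it holds along almost every noise direction in the sense of prevalence.

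The second result is consistent with Bakushinskiĭ's veto [1], because a fixed $\gamma$ does not serve all solutions.

Section 2 collects properties of the value function and defines the threshold. Section 3 shows why $\Phi_\gamma$ has to be modified and proves the error estimates. It also treats higher smoothness for quadratic penalties, using a variant of the rule. Section 4 concerns the choice of $\gamma$.

**Notation.** We write $\psi^\dagger=\psi(x^\dagger)$ and denote a minimizer for exact data by $x_\eta$. The Bregman distance is $D_\xi(x,x^\dagger)=\psi(x)-\psi^\dagger-\langle\xi,x-x^\dagger\rangle$. Generic constants $c,C>0$ are independent of $\delta$ and $y^\delta$, and $\asymp$ denotes equality up to such constants. In the *quadratic setting*, $X$ and $Y$ are Hilbert spaces, $K$ is bounded and linear, $p=2$ and $\psi=\frac12\|\cdot\|^2$. There $P_t$ is the spectral family of $K^*K$, and $X_{\mu,\rho}=\{(K^*K)^\mu w:\|w\|\le\rho\}$.

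## 2 Properties of the value function

The following assumption holds throughout.

**Assumption 2.1.** (a) For some topology on $X$, such as the weak or weak$*$ topology, $\psi$ and all $\phi(\cdot,y)$ are sequentially lower semicontinuous, and every sequence along which $\psi$ and $\|K\cdot\|$ are bounded has a convergent subsequence.

(b) The element $x^\dagger$ minimizes $\psi$ among the solutions of $Kx=y^\dagger$, and $0<\psi^\dagger<\infty$.

Minimizers of $\mathcal J_\eta$ then exist, and our statements hold for any choice of them. We work with

$$G(\eta)=\frac{F(\eta)}{\eta}=\inf_x\Big\{\frac{\phi(x,y^\delta)}{\eta}+\psi(x)\Big\},$$

and write $G_0$ for the same function with data $y^\dagger$. The first two lemmas are elementary; compare [13, Section 2].

**Lemma 2.1.** *(a) The function $G$ is continuous, nonincreasing, and concave as a function of $1/\eta$. It satisfies $G(\eta)\le2G(2\eta)$, so either $G>0$ everywhere or $G\equiv0$.*

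*(b) For $\eta>0$ we have $\psi(x_\eta^\delta)\le G(\eta)$ and $\phi(x_\eta^\delta,y^\delta)\le2\eta\,(G(\eta)-G(2\eta))$.*

*(c) If $G(0):=\lim_{\eta\to0}G(\eta)$ is finite, then $Kx=y^\delta$ has a $\psi$-minimizing solution $x_0^\delta$, and $\psi(x_0^\delta)=G(0)$. In particular $G_0(0)=\psi^\dagger$.*

*Proof.* The function $G$ is finite and is an infimum of nondecreasing affine functions of $1/\eta$. Since $F$ is nondecreasing, (a) follows. The first inequality in (b) is clear. The second follows from

$$G(2\eta)\le\frac{\phi(x_\eta^\delta,y^\delta)}{2\eta}+\psi(x_\eta^\delta)=G(\eta)-\frac{\phi(x_\eta^\delta,y^\delta)}{2\eta}.$$

In (c) we have $\psi(x_\eta^\delta)\le G(0)$ and $\phi(x_\eta^\delta,y^\delta)\le\eta G(0)$. A subsequential limit as $\eta\to0$ therefore solves $Kx=y^\delta$ and has penalty at most $G(0)$. Conversely, every solution $x$ satisfies $G(0)\le\psi(x)$. □

**Lemma 2.2.** *For all $\eta>0$,*

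$$|G(\eta)^{1/p}-G_0(\eta)^{1/p}|\le\delta\,(p\eta)^{-1/p}.\tag{5}$$

*For each $\lambda>1$ there is a constant $c_\lambda$, depending only on $\lambda$ and $p$, such that*

$$G_0(\lambda\eta)-c_\lambda\frac{\delta^p}{\eta}\le G(\eta)\le G_0(\eta/\lambda)+c_\lambda\frac{\delta^p}{\eta}.\tag{6}$$

*Proof.* The number $G(\eta)^{1/p}$ is the infimum over $x$ of the $\ell^p$ norm of the pair $\big((p\eta)^{-1/p}\|Kx-y^\delta\|,\ \psi(x)^{1/p}\big)$. The triangle inequality gives (5). For (6), apply $\frac1p(r+\delta)^p\le\frac\lambda pr^p+c_\lambda\delta^p$ with $r=\|Kx-y^\delta\|$ and with $r=\|Kx-y^\dagger\|$, and take infima. □

The defect $a(\eta)=\psi^\dagger-G_0(\eta)$ was studied as a measure of smoothness by Hofmann, Kindermann and Mathé [10]. We also use its logarithmic form

$$b(\eta)=\log\frac{\psi^\dagger}{G_0(\eta)}.$$

By Lemma 2.1, $b$ is continuous, nondecreasing, convex in $1/\eta$, and tends to $0$ as $\eta\to0$. Comparing its slopes between the points $1/(2\eta)$, $1/\eta$ and $M/\eta$ gives

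$$b(\eta)-b(\eta/M)\le2(M-1)\big(b(2\eta)-b(\eta)\big),\qquad M>1.\tag{7}$$

In particular, $b(\eta)>0$ implies $b(2\eta)>b(\eta)$.

**Definition 2.1.** The *threshold* of $x^\dagger$ is

$$\gamma^\dagger=\sup_{0<\eta\le\bar\eta}\frac{b(\eta)}{b(2\eta)-b(\eta)}\in[0,\infty],\tag{8}$$

where the quotient is $0$ if $b(\eta)=0$. We call $x^\dagger$ *regular* if $\gamma^\dagger<\infty$.

This notion is in the spirit of the spectral regularity conditions of [17, 18] and of self-similarity conditions in statistics [5]. The next result shows that it does not depend on $\bar\eta$.

**Proposition 2.1.** *The solution $x^\dagger$ is regular if and only if there is $M>1$ with $a(\eta/M)\le\frac12a(\eta)$ for all small $\eta$. This holds in each of the following cases:*

*(a) $a(\eta)\asymp\eta^\theta|\log\eta|^\nu$ as $\eta\to0$, with $\theta>0$ and $\nu\in\mathbb R$;*

*(b) $K$ is bounded and linear, $\psi$ is convex, and $K^*w\in\partial\psi(x^\dagger)$ for some $w\in Y^*$;*

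*(c) in the quadratic setting, $\|P_tx^\dagger\|\asymp t^\mu$ as $t\to0$, with $0<\mu<\frac12$.*

*Proof.* For small $\eta$ we have $a/\psi^\dagger\le b\le2a/\psi^\dagger$. If $\gamma^\dagger<\infty$, then $b(\eta)\le\frac{\gamma^\dagger}{1+\gamma^\dagger}b(2\eta)$ on $(0,\bar\eta]$, and iteration gives the condition on $a$. Conversely, that condition gives $b(\eta/M^2)\le\frac12b(\eta)$ on some interval $(0,\eta_0]$ with $\eta_0\le\bar\eta$. By monotonicity, $b(\eta/M')\le\frac12b(\eta)$ on $(0,\bar\eta]$ for $M'=M^2\bar\eta/\eta_0$. Now (7) yields $\gamma^\dagger\le4(M'-1)$.

Case (a) is immediate. In case (b), $\psi^\dagger-\psi(x)\le\|w\|\|Kx-y^\dagger\|$, and hence

$$a(\eta)\le\sup_{r\ge0}\Big\{\|w\|r-\frac{r^p}{p\eta}\Big\}.$$

If $p=1$, or if $x^\dagger$ minimizes $\psi$ on $X$, then $a$ vanishes near $0$. Otherwise $a(\eta)\le C\eta^{1/(p-1)}$, and there is $x_1$ with $\psi(x_1)<\psi^\dagger$. Testing with $x^\dagger+t(x_1-x^\dagger)$, $0<t\le1$, gives

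$$a(\eta)\ge t\big(\psi^\dagger-\psi(x_1)\big)-\frac{t^p}{p\eta}\|K(x_1-x^\dagger)\|^p.$$

Taking $t$ to be a small multiple of $\eta^{1/(p-1)}$ shows that $a(\eta)\asymp\eta^{1/(p-1)}$. In case (c),

$$2a(\eta)=\langle\eta(K^*K+\eta)^{-1}x^\dagger,x^\dagger\rangle=\int_0^\infty\frac{\eta\,\|P_tx^\dagger\|^2}{(t+\eta)^2}\,dt\asymp\eta^{2\mu}.\qquad□$$

For example, total variation denoising of the characteristic function of a square has $a(\eta)\asymp\eta|\log\eta|$ by [10, Proposition 1 and Section 4.2]. This solution violates (b) but is regular.

## 3 A modified criterion

Put $h(\eta)=\log\big(G(\eta)/G(2\eta)\big)\in[0,\log2]$. Then (4) reads

$$\Lambda_\gamma(\eta)=G(\eta)\,e^{\gamma h(\eta)}.$$

Thus $\log\Lambda_\gamma$ is a Richardson-type extrapolation of $\log G$ towards $\eta=0$. For exact data, $\Lambda_\gamma\ge\psi^\dagger$ on $(0,\bar\eta]$ precisely when $\gamma\ge\gamma^\dagger$.

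As $\eta\to0$, $\Lambda_\gamma(\eta)$ tends to $G(0)\in(0,\infty]$, which we take as $\Lambda_\gamma(0)$. Hence $\Lambda_\gamma$ has a global minimizer $\eta^*\in[0,\bar\eta]$. We set

$$x^*=x^\delta_{\eta^*},\qquad\delta_*=\|Kx^*-y^\delta\|,$$

using Lemma 2.1(c) if $\eta^*=0$. With the convention $h(0)=0$, Lemma 2.1 gives

$$\psi(x^*)\le G(\eta^*)\le\min_{[0,\bar\eta]}\Lambda_\gamma,\qquad\delta_*^p\le2p\,\eta^*G(\eta^*)h(\eta^*).\tag{9}$$

If $G\equiv0$, we set $\eta^*=0$. Then $\psi(x^*)=\delta_*=0$, and the upper bounds for $x^*$ below are trivial. By (5) this case does not occur for small $\delta$, and we disregard it.

### 3.1 Comparison of $\Lambda_\gamma$ with $\Phi_\gamma$

The criterion $\Phi_\gamma$ under-regularizes, as is known for Regińska's rule [6]. The next proposition shows that no sharper analysis of $\Phi_\gamma$ could give convergence for arbitrary noise.

**Proposition 3.1.** *Let $p=2$, fix $\gamma>0$, and let $\eta_\Phi$ minimize $\Phi_\gamma$ over a subinterval of $(0,\bar\eta]$ containing $\delta^2$. For small $\delta$, the right-hand side of (1) is at least $c\delta^{-\gamma}$. In the quadratic setting, if $K$ is compact with infinite-dimensional, nondense range, there are data satisfying (3) for which $x^\delta_{\eta_\Phi}$ does not converge to $x^\dagger$ in norm.*

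*Proof.* By (5) and monotonicity, $G\ge c$ on $(0,\bar\eta]$ for small $\delta$. Since $\Phi_\gamma=F^\gamma G$,

$$cF(\eta_\Phi)^\gamma\le\Phi_\gamma(\delta^2)\le(\tfrac12+\psi^\dagger)^{1+\gamma}\delta^{2\gamma}.$$

Hence $c\eta_\Phi\le F(\eta_\Phi)\le C\delta^2$, whereas $F(\delta)\ge c\delta$. This proves the first claim.

For the second, let $Kv_n=\sigma_nu_n$ be a singular system and $z$ a unit vector orthogonal to the range. Take $\delta=\sigma_n$ and $y^\delta=y^\dagger+\delta(u_n+z)/\sqrt2$. Then

$$\langle x^\delta_{\eta_\Phi},v_n\rangle=\frac{\langle x^\dagger,v_n\rangle+1/\sqrt2}{1+\eta_\Phi/\delta^2}$$

stays away from zero as $n\to\infty$, while $\langle x^\dagger,v_n\rangle\to0$. □

### 3.2 A posteriori error estimate

Let $E:X\to[0,\infty]$ be any measure of the error. We use a variational source condition [9, 11]:

$$E(x)\le\psi(x)-\psi^\dagger+\omega(\|Kx-y^\dagger\|)\quad\text{for all }x\in X.\tag{10}$$

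Here $\omega$ is continuous, concave and strictly increasing, with $\omega(0)=0$. The rule uses neither $E$ nor $\omega$.

**Theorem 3.1.** *Assume (10), let $\gamma>0$, and put $\varepsilon=\max\{\omega(\delta),\delta^p/(2\bar\eta)\}$. If $4(1+2\gamma)\varepsilon\le\psi^\dagger$, then for all data with $\|y^\delta-y^\dagger\|\le\delta$,*

$$E(x^*)\le4(1+2\gamma)\,\varepsilon+\omega(\delta+\delta_*).$$

*In particular, $E(x^*)\le C\omega(\max\{\delta,\delta_*\})$ for small $\delta$.*

*Proof.* Let $\hat\eta=\delta^p/(2\varepsilon)\le\bar\eta$. Testing with $x^\dagger$ gives $G(\hat\eta)\le\psi^\dagger+2\varepsilon$. For any $x$, write $\|Kx-y^\delta\|=r\delta$. By (10) and concavity,

$$\psi(x)\ge\psi^\dagger-\omega((1+r)\delta)\ge\psi^\dagger-(1+r)\varepsilon.$$

Moreover, $\phi(x,y^\delta)/(2\hat\eta)=\varepsilon r^p/p\ge(r-1)\varepsilon$. Adding these inequalities shows that $G(2\hat\eta)\ge\psi^\dagger-2\varepsilon$.

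Put $u=2\varepsilon/\psi^\dagger$, so that $(1+2\gamma)u\le\frac12$. Bernoulli's inequality gives

$$\frac{\Lambda_\gamma(\hat\eta)}{\psi^\dagger}\le\frac{(1+u)^{1+\gamma}}{(1-u)^\gamma}\le(1-u)^{-1-2\gamma}\le1+2(1+2\gamma)u.$$

By (9), $\psi(x^*)-\psi^\dagger\le4(1+2\gamma)\varepsilon$, and (10) yields the estimate. The last assertion follows from concavity, since $\delta^p\le\omega(\delta)/\omega(1)$ for $\delta\le1$. □

A residual much smaller than $\delta$, which destroys (2), is therefore harmless. It remains to bound $\delta_*$ from above.

### 3.3 Convergence rates for arbitrary noise

The following theorem is our main result. It requires no source condition.

**Theorem 3.2.** *(a) If $\gamma>\gamma^\dagger$, then*

$$\delta_*\le C\delta\quad\text{for every }\delta>0\text{ and all data with }\|y^\delta-y^\dagger\|\le\delta.$$

*The constant depends only on $p$, $\gamma^\dagger$ and $\gamma$, and is bounded for $\gamma$ in compact subsets of $(\gamma^\dagger,\infty)$. If (10) also holds, then*

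$$\sup_{\|y^\delta-y^\dagger\|\le\delta}E(x^*)=O(\omega(\delta))\quad\text{as }\delta\to0.$$

*(b) If $\gamma<\gamma^\dagger$, there is $c>0$ such that $\psi(x^*)\le\psi^\dagger-c$ and $\|Kx^*-y^\dagger\|\ge c$ for all data sufficiently close to $y^\dagger$.*

*Proof.* (a) Replacing $\psi,\eta,\bar\eta$ by $\psi/\psi^\dagger,\eta\psi^\dagger,\bar\eta\psi^\dagger$ changes neither $x^*$ nor $\gamma^\dagger$. So we assume $\psi^\dagger=1$. We may also assume $\eta^*>0$. With $q=\gamma^\dagger/(1+\gamma^\dagger)<\gamma/(1+\gamma)$, definition (8) gives

$$b(\eta)\le q\,b(2\eta)\quad\text{for }0<\eta\le\bar\eta.$$

Choose $\lambda\in(1,\sqrt2)$ so close to $1$ that, with $t=2(1-\lambda^{-2})\in(0,1)$,

$$\beta:=\gamma-(1+\gamma)(q+t)>0.$$

The same $\lambda$ works for every larger $\gamma$. All constants below therefore have the asserted dependence.

*Step 1: perturbation bounds.* By (8) and Lemma 2.1(a),

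$$b(2\bar\eta)\le(1+\gamma^\dagger)\big(b(2\bar\eta)-b(\bar\eta)\big)\le(1+\gamma^\dagger)\log2.$$

Thus $G_0\ge m:=2^{-1-\gamma^\dagger}$ on $(0,2\bar\eta]$. By (5) at $2\bar\eta$, there is $c_0=c_0(p,\gamma^\dagger)>0$ such that $G\ge m/2$ on this interval whenever $\delta^p\le c_0\bar\eta$. If $\delta^p>c_0\bar\eta$, we are done, because

$$\delta_*^p\le pF(\eta^*)\le\delta^p+p\bar\eta\le(1+p/c_0)\delta^p.$$

Assume from now on that $\delta^p\le c_0\bar\eta$, and put $g=\log G$. From (6) and $\log(A+B)\le\log A+B/A$ we obtain

$$-b(\lambda\eta)-C\frac{\delta^p}{\eta}\le g(\eta)\le-b(\eta/\lambda)+C\frac{\delta^p}{\eta},\qquad0<\eta\le2\bar\eta.\tag{11}$$

*Step 2: a lower bound for the criterion.* Let $\ell(\eta)=\log\Lambda_\gamma(\eta)=(1+\gamma)g(\eta)-\gamma g(2\eta)$ and $0<\eta\le\bar\eta$. Since

$$\frac1{\lambda\eta}=(1-t)\frac\lambda\eta+t\frac\lambda{2\eta},$$

the convexity of $b$ in $1/\eta$ gives

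$$b(\lambda\eta)\le(1-t)\,b(\eta/\lambda)+t\,b(2\eta/\lambda)\le(q+t)\,b(2\eta/\lambda).$$

Together with (11) and $2/\lambda\ge\lambda$, this yields

$$\ell(\eta)\ge\gamma b(2\eta/\lambda)-(1+\gamma)b(\lambda\eta)-C\frac{\delta^p}\eta\ge\beta\,b(\lambda\eta)-C\frac{\delta^p}{\eta}.\tag{12}$$

*Step 3: location of the minimizer.* Let $\hat\eta$ be the largest $\eta\in(0,\bar\eta]$ with $\eta\,b(4\eta)\le\delta^p$, and put $\varepsilon=\delta^p/\hat\eta$. Then $b(4\hat\eta)\le\varepsilon$, and (11) gives

$$\ell(\eta^*)\le\ell(\hat\eta)\le\gamma b(2\lambda\hat\eta)+C\varepsilon\le C\varepsilon.$$

We claim that

$$g(\eta^*)\ge-C\varepsilon\qquad\text{and}\qquad\eta^*\le C\hat\eta.\tag{13}$$

If $\eta^*\le\hat\eta$, this follows from $g(\eta^*)\ge g(\hat\eta)$ and (11).

Suppose that $\eta^*>\hat\eta$. Then $\delta^p/\eta^*\le\varepsilon$, so (12) gives $b(\lambda\eta^*)\le C\varepsilon$. By (11), $g(\eta^*)\ge-C\varepsilon$. In this case $\hat\eta<\bar\eta$, so $b(4\hat\eta)=\varepsilon$ by continuity. If $2^{k+2}\hat\eta\le\eta^*$ for an integer $k\ge1$, then

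$$\varepsilon=b(4\hat\eta)\le q^k\,b(2^{k+2}\hat\eta)\le q^k\,b(\lambda\eta^*)\le Cq^k\varepsilon.$$

Since $q<1$, this bounds $k$ and proves (13).

*Step 4: the residual.* By Step 3, $\gamma h(\eta^*)=\ell(\eta^*)-g(\eta^*)\le C\varepsilon$. Also $G(\eta^*)\le\Lambda_\gamma(\bar\eta)\le2^\gamma(1+c_0)$. Hence (9) and (13) give

$$\delta_*^p\le C\hat\eta\varepsilon=C\delta^p.$$

The rate now follows from Theorem 3.1 and the concavity of $\omega$.

(b) There is $\eta_1\in(0,\bar\eta]$ with $b(\eta_1)>\gamma(b(2\eta_1)-b(\eta_1))$. For exact data this means $\Lambda_\gamma(\eta_1)<\psi^\dagger$. By (5) and (9), there is $c_1>0$ such that

$$\psi(x^*)\le\Lambda_\gamma(\eta_1)\le\psi^\dagger-2c_1$$

for all data near $y^\dagger$. Fix $\eta_2>0$ with $G_0(\eta_2)\ge\psi^\dagger-c_1$. Testing $G_0(\eta_2)$ with $x^*$ gives $\|Kx^*-y^\dagger\|^p\ge p\eta_2c_1$. □

We now specialize to the three settings of [13, Theorems 3.5–3.7].

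**Corollary 3.1.** *The following estimates hold for small $\delta$ and all data with $\|y^\delta-y^\dagger\|\le\delta$. Here $d=\max\{\delta,\delta_*\}$ for arbitrary $\gamma>0$, and one may take $d=\delta$ if $\gamma>\gamma^\dagger$.*

*(a) If $K$ is bounded and linear, $\psi$ is convex and $\xi=K^*w\in\partial\psi(x^\dagger)$, then $\gamma^\dagger<\infty$ and $D_\xi(x^*,x^\dagger)\le Cd$.*

*(b) Suppose in addition that $X=\ell^2$, $Y$ is a Hilbert space, $\psi=\|\cdot\|_{\ell^1}$, $x^\dagger$ is finitely supported, and $K$ is injective on finitely supported sequences. Then $\|x^*-x^\dagger\|_{\ell^2}\le Cd$.*

*(c) In the quadratic setting, let $a(\eta)=O(\eta^{2\mu})$ with $0<\mu\le\frac12$, as is the case for $x^\dagger\in X_{\mu,\rho}$. Then $\|x^*-x^\dagger\|\le Cd^{2\mu/(2\mu+1)}$.*

*Proof.* By Proposition 2.1(b) and Theorems 3.1 and 3.2, it suffices to verify (10). In (a) it holds with $E=D_\xi(\cdot,x^\dagger)$ and $\omega(t)=(1+\|w\|)t$. Under the hypotheses of (b), the result of [7] recorded in [13, Lemma 3.2] states that

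$$\|x-x^\dagger\|_{\ell^2}\le c_1(\psi(x)-\psi^\dagger)+c_2\|K(x-x^\dagger)\|$$

with constants $c_1,c_2>0$. This is (10) with linear $\omega$.

In (c), put $v=x-x^\dagger$. For every $\eta>0$, the Cauchy–Schwarz inequality gives

$$|\langle x^\dagger,v\rangle|\le\sqrt{2a(\eta)}\,\Big(\|v\|^2+\frac{\|Kv\|^2}{\eta}\Big)^{1/2}\le2a(\eta)+\frac{\|v\|^2}4+\frac{\|Kv\|^2}{4\eta}.$$

Use $\psi(x)-\psi^\dagger=\frac12\|v\|^2+\langle x^\dagger,v\rangle$ and optimize over $\eta$. We obtain (10) with $E(x)=\frac14\|v\|^2$ and $\omega(t)=Ct^{4\mu/(2\mu+1)}$. □

### 3.4 Higher smoothness in the quadratic setting

Theorem 3.5 of [13] also allows $\frac12<\mu\le1$. We cover this range with a variant of the rule. In the quadratic setting, put $Q(\zeta)=\|x_\zeta^\delta-x_{2\zeta}^\delta\|$ and

$$\eta^\circ=\inf\big\{\eta\in(0,\bar\eta]:\ \|x_\eta^\delta-x_\zeta^\delta\|\le\gamma Q(\zeta)\text{ for all }\zeta\in[\eta,\bar\eta]\big\}.$$

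The set contains $\bar\eta$. This rule also depends only on $F$, because $\langle x_\eta^\delta,x_\zeta^\delta\rangle=2(F(\eta)-F(\zeta))/(\eta-\zeta)$, with limit $2F'(\eta)$ as $\zeta\to\eta$.

Let $x^\circ=x^\delta_{\eta^\circ}$ and $\delta_\circ=\|Kx^\circ-y^\delta\|$. If $\eta^\circ=0$, then $x_\eta^\delta$ is bounded along a sequence $\eta\to0$. It therefore converges to the Moore–Penrose solution $K^\dagger y^\delta$, which we take as $x^\circ$. Raus and Hämarik [20] use the quotients $\|x_\eta^\delta-x_\zeta^\delta\|/Q(\zeta)$ in a posteriori estimates, and (14) below is their argument.

**Theorem 3.3.** *In the quadratic setting, the following hold for small $\delta$ and all data with $\|y^\delta-y^\dagger\|\le\delta$.*

*(a) If $x^\dagger\in X_{\mu,\rho}$ with $0<\mu\le1$, then $\|x^\circ-x^\dagger\|\le C\rho^{\frac1{2\mu+1}}\max\{\delta,\delta_\circ\}^{\frac{2\mu}{2\mu+1}}$.*

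*(b) If $\gamma>\gamma^\circ:=\sup_{0<\eta\le\bar\eta}\|x_\eta-x^\dagger\|/\|x_\eta-x_{2\eta}\|$, then*

$$\|x^\circ-x^\dagger\|\le C\inf_{\eta>0}\big\{\|x_\eta-x^\dagger\|+\delta/\sqrt\eta\big\}.$$

*Under the hypothesis of (a), this bound is $O(\delta^{2\mu/(2\mu+1)})$, and $\gamma^\circ$ is finite if $\mu=1$.*

*Proof.* Let $B(\eta)=\|x_\eta-x^\dagger\|$. The spectral representation [4, Chapters 4 and 5] shows that $B$ is positive, continuous and increasing, and that

$$B(2\eta)\le2B(\eta),\qquad\|x_\eta^\delta-x_\eta\|\le\frac{\delta}{2\sqrt\eta},\qquad\|x_\eta-x_\zeta\|\le B(\zeta)\quad(\eta\le\zeta).$$

Hence $Q(\zeta)\le2B(\zeta)+\delta/\sqrt\zeta$. For positive $\zeta\in[\eta^\circ,\bar\eta]$ we obtain

$$\|x^\circ-x^\dagger\|\le\gamma Q(\zeta)+\|x_\zeta^\delta-x^\dagger\|\le(1+2\gamma)\big(B(\zeta)+\delta/\sqrt\zeta\big).\tag{14}$$

(a) Here $B(\eta)\le\rho\eta^\mu$. Let $\hat\eta=(\delta/\rho)^{2/(2\mu+1)}$, which is at most $\bar\eta$ for small $\delta$. If $\eta^\circ\le\hat\eta$, take $\zeta=\hat\eta$ in (14). Otherwise $\|x^\circ-x_{\eta^\circ}\|\le\delta/\sqrt{\hat\eta}$, and the interpolation inequality gives

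$$B(\eta^\circ)^{2\mu+1}\le\rho\,\|Kx_{\eta^\circ}-y^\dagger\|^{2\mu}\le\rho\,(\delta+\delta_\circ)^{2\mu}.$$

(b) Choose $M\ge1$ with $1+1/M\le\gamma(1/\gamma^\circ-1/M)$. For small $\delta$ there is $\eta_1\le\bar\eta$ with $\sqrt{\eta_1}B(\eta_1)=M\delta$. For $\zeta\in[\eta_1,\bar\eta]$ we have $\delta/\sqrt{\eta_1}\le B(\zeta)/M$, and so

$$\|x_{\eta_1}^\delta-x_\zeta^\delta\|\le\Big(1+\frac1M\Big)B(\zeta)\le\gamma\Big(\frac1{\gamma^\circ}-\frac1M\Big)B(\zeta)\le\gamma Q(\zeta).$$

Thus $\eta^\circ\le\eta_1$, and (14) bounds the error by $2(1+2\gamma)B(\eta_1)$. Considering $\eta\ge\eta_1$ and $\eta<\eta_1$ separately shows that $B(\eta_1)\le M(B(\eta)+\delta/\sqrt\eta)$ for all $\eta>0$. Taking $\eta=\hat\eta$ gives the stated rate. Finally, on $(0,\bar\eta]$,

$$\|x_\eta-x_{2\eta}\|\ge\frac{\eta\,\|K^*Kx^\dagger\|}{(\|K\|^2+2\bar\eta)^{2}},$$

so $\gamma^\circ<\infty$ when $B(\eta)\le\rho\eta$. □

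## 4 Choice of the parameter $\gamma$

We return to the criterion $\Lambda_\gamma$. In [13, Section 5], $\gamma$ is adjusted empirically after a preliminary computation. We follow this two-step pattern and use it to estimate $\gamma^\dagger$.

**Two-step procedure**

(i) Compute
$$L=\max\Big\{1,\ \sup_{\eta>0}\big[\log(1/\eta)-G(\eta)\big]\Big\},\qquad\tilde\eta=\bar\eta L^{-p/2},\qquad s=\big(L^{-1}+h(\tilde\eta)\big)^{1/2}.$$

(ii) Minimize $\Lambda_\gamma$ over $[0,\bar\eta]$ with
$$\gamma=1+\max_{\tilde\eta\le\eta\le\bar\eta}\frac{\log\big(G(\tilde\eta)/G(\eta)\big)}{h(\eta)+s}.$$

If $L=\infty$, we use $\gamma=1$. The procedure needs only $F$, $p$ and $\bar\eta$. Exchanging the suprema over $\eta$ and $x$ gives

$$\sup_{\eta>0}\big[\log(1/\eta)-G(\eta)\big]=-1-\log\inf_{\psi(x)<\infty}\phi(x,y^\delta)e^{\psi(x)}.\tag{15}$$

Testing with $x^\dagger$ shows that $L\to\infty$ as $\delta\to0$, for any data. Our noise condition limits this growth:

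$$\delta\,L(y^\delta)\to0\quad\text{as }\delta\to0.\tag{16}$$

### 4.1 Convergence of the procedure

**Theorem 4.1.** *Let $y^\delta$ be a family or sequence of data satisfying (16), and let $\gamma$ and $x^*$ be given by the two-step procedure. As $\delta\to0$, the following hold.*

*(a) $\gamma\to1+\gamma^\dagger$, also when $\gamma^\dagger=\infty$.*

*(b) If $x^\dagger$ is regular, then $\delta_*=O(\delta)$. If (10) also holds, then $E(x^*)=O(\omega(\delta))$.*

*(c) Whether or not $x^\dagger$ is regular, $Kx^*\to y^\dagger$ and $\psi(x^*)\to\psi^\dagger$.*

*Proof.* (a) Let $\theta=\max_{[\tilde\eta,2\bar\eta]}|\log G-\log G_0|$. Since $G_0\ge G_0(2\bar\eta)>0$ on this interval, (5) and (16) give

$$\theta\le C\delta L^{1/2}=o(L^{-1/2}).$$

Hence $\theta\to0$ and $\theta/s\to0$. Moreover, $\tilde\eta\to0$ and $h(\tilde\eta)\le b(2\tilde\eta)+2\theta\to0$, so $s\to0$. For small $\delta$, each quotient in step (ii) is nonnegative and at most

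$$\frac{b(\eta)+2\theta}{b(2\eta)-b(\eta)+s/2}\le\gamma^\dagger+\frac{4\theta}s.$$

For fixed $\eta$ with $b(\eta)>0$, the quotient converges to $b(\eta)/(b(2\eta)-b(\eta))$. These two facts prove (a).

(b) Eventually $\gamma\in[\gamma^\dagger+\frac12,\gamma^\dagger+2]$. Theorems 3.1 and 3.2 then apply with uniform constants.

(c) The numerators in step (ii) are bounded, so $\gamma\le1+C/s$. Since $h(\tilde\eta)\le s^2$, we have $\gamma h(\tilde\eta)\to0$ and $\Lambda_\gamma(\tilde\eta)\to\psi^\dagger$. By (9),

$$\limsup\psi(x^*)\le\limsup\Lambda_\gamma(\eta^*)\le\psi^\dagger.$$

If $\gamma^\dagger<\infty$, then $\delta_*\to0$ by (b). If $\gamma^\dagger=\infty$, then $\gamma\to\infty$, and $G(\bar\eta)e^{\gamma h(\eta^*)}\le\Lambda_\gamma(\eta^*)\le C$ forces $h(\eta^*)\to0$. Again $\delta_*\to0$, by (9). Thus $Kx^*\to y^\dagger$. Testing $G_0(\eta)$ with $x^*$ now gives $\liminf\psi(x^*)\ge G_0(\eta)$ for every $\eta>0$. Letting $\eta\to0$ completes the proof. □

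By (c) and Assumption 2.1, every such sequence of reconstructions has a subsequence converging to a $\psi$-minimizing solution. In the quadratic setting, $x^*\to x^\dagger$ in norm.

### 4.2 The conditions on the noise and on the solution

A Borel set $\mathcal Z\subset Y$ is *prevalent* [12] if there is a random vector $Z$ with compactly supported law such that, for each $y\in Y$, $y+Z\in\mathcal Z$ almost surely. This is a standard meaning of "almost every" in infinite dimensions.

**Proposition 4.1.** *(a) Condition (16) holds if $\inf_{\eta>0}\|Kx_\eta^\delta-y^\delta\|\ge e^{-o(1/\delta)}$, and in particular under (3).*

*For (b)–(d), let $K$ be bounded and linear, and assume $\|x\|\le C(1+\psi(x)+\|Kx\|)^m$ for all $x$ and some $m\ge1$. Write $f=y^\delta-y^\dagger$.*

*(b) Condition (16) holds if there are $c,N>0$, independent of $\delta$, such that for small $\delta$*

$$\|f-Ku\|\ge c\,\delta^N(1+\|u\|)^{-N}\quad\text{for all }u\in X.\tag{17}$$

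*(c) Let $X,Y$ be Hilbert spaces, $\delta=\|f\|$, and let $\pi$ be the spectral measure of $f$ with respect to $KK^*$. Then (17) follows from the Muckenhoupt condition*

$$t\int_{(t,\infty)}\lambda^{-1}d\pi(\lambda)\le C_1\,\pi([0,t])\quad\text{for all }t>0,$$

*with $C_1$ independent of $\delta$.*

*(d) If $K$ is not surjective, there is a prevalent set of $z\in Y$ for which $f=\delta z/\|z\|$ satisfies (17).*

*Proof.* (a) If all residuals are at least $r$, then $G(\eta)\ge r^p/(p\eta)$. Hence $L\le\max\{1,\log(p/r^p)\}$.

(b) If $\|Kx-y^\delta\|\ge1$, then $\phi(x,y^\delta)e^{\psi(x)}\ge1/p$. Otherwise $1+\|x-x^\dagger\|\le C(1+\psi(x))^m$, and (17) with $u=x-x^\dagger$ gives

$$\phi(x,y^\delta)e^{\psi(x)}\ge c\,\delta^{pN}(1+\psi(x))^{-pNm}e^{\psi(x)}\ge c\,\delta^{pN}.$$

By (15), $L=O(\log(1/\delta))$.

(c) Put

$$S(t)=\min_u\{\|f-Ku\|^2+t\|u\|^2\}=\int\frac t{\lambda+t}\,d\pi(\lambda).$$

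The hypothesis gives $S(t)\le(1+C_1)\pi([0,t])$, while

$$S(t)-tS'(t)=\int\frac{t^2}{(\lambda+t)^2}\,d\pi(\lambda)\ge\tfrac14\pi([0,t]).$$

Hence $tS'\le\nu S$ with $\nu=1-\frac1{4(1+C_1)}$. For $t\le1$ it follows that $S(t)\ge t^\nu S(1)\ge c_1\delta^2t^\nu$, where $c_1=(1+\|K\|^2)^{-1}$. Given $u$ and $\delta\le1$, choose $t$ with $t^{1-\nu}=\frac12c_1\delta^2(1+\|u\|)^{-2}$. Then

$$\|f-Ku\|^2\ge S(t)-t\|u\|^2\ge\tfrac12c_1\delta^2t^\nu,$$

which gives (17) with $N=1/(1-\nu)$.

(d) The set

$$\mathcal Z=\big\{z\in Y:\ \inf_u(1+\|u\|)\|z-Ku\|>0\big\}$$

is an $F_\sigma$ set and is invariant under nonzero scaling. For $z\in\mathcal Z$, scaling gives (17) with $N=2$. It remains to show that $\mathcal Z$ is prevalent.

Let $U_r$ be the closed ball of radius $r$ in $X$. For each $k\ge1$ there is a unit vector $z_k$ with $\operatorname{dist}(z_k,KU_{4^k})\ge\frac12$. Otherwise successive approximation, as in the proof of the open mapping theorem, would make $K$ surjective. Let $Z=\sum_kt_kk^{-2}z_k$ with independent $t_k$ uniformly distributed on $[0,1]$. Its law has compact support.

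Fix $y\in Y$, and let $A_k$ be the event $\operatorname{dist}(y+Z,KU_{2^k})<2^{-k}$. Fix all $t_j$ with $j\ne k$. If $A_k$ occurred for two values of $t_k$ at distance at least $4k^22^{-k}$, subtraction would give $\operatorname{dist}(z_k,KU_{4^k})<\frac12$. Therefore $A_k$ has probability at most $4k^22^{-k}$. By the Borel–Cantelli lemma, almost surely no $A_k$ with $k\ge k_0$ occurs, for some $k_0\ge1$. Given $u$, take the least $k\ge k_0$ with $2^k\ge\|u\|$. Then

$$\|y+Z-Ku\|\ge2^{-k}\ge2^{-k_0}(1+\|u\|)^{-1},$$

so $y+Z\in\mathcal Z$. □

Finally, we show that the rate in Theorem 4.1(b) cannot be extended to all solutions by any method, even under (3) with unknown $\kappa$. The two-step procedure satisfies the hypothesis on $R$ below, by Theorem 4.1, Proposition 4.1(a) and Corollary 3.1(a).

**Proposition 4.2.** *In the quadratic setting, let $K$ be compact of infinite rank with singular system $Kv_n=\sigma_nu_n$, and let $z$ be a unit vector orthogonal to its range. Let $R:Y\to X$ be any map with the following property: for every nonzero finite combination $x$ of the $v_n$ and every $\kappa>0$,*

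$$\|R(y)-x\|=O(\|y-Kx\|^{1/2})\quad\text{as }y\to Kx\text{ with }\langle y,z\rangle\ge\kappa\|y-Kx\|.$$

*Then for each $0<\mu<\frac12$ there is $x^\dagger\in X_{\mu,1}$ with*

$$\limsup_{\delta\to0}\ \delta^{-\frac{2\mu}{2\mu+1}}\,\|R(Kx^\dagger+\delta z)-x^\dagger\|=\infty.$$

*Proof.* Let $\nu=2\mu/(2\mu+1)$. We choose indices $1=n_1<n_2<\cdots$ inductively, and put

$$c_j=2^{-j}\sigma_{n_j}^{2\mu},\qquad s_j=c_j\sigma_{n_j},\qquad\delta_j=4^{-j/\nu}s_j,\qquad x^{(j)}=\sum_{i\le j}c_iv_{n_i}.$$

For fixed $j\ge2$, the ratio $\delta_j/s_j$ does not depend on $n_j$, while $s_j^{1/2}/c_j\to0$ as $n_j\to\infty$. We can therefore take $n_j$ so large that

$$\|R(y)-x^{(j-1)}\|\le c_j/2\quad\text{whenever }\|y-Kx^{(j-1)}\|\le3s_j\text{ and }\langle y,z\rangle=\delta_j.$$

Let $x^\dagger=\sum_jc_jv_{n_j}\in X_{\mu,1}$. Since $s_{i+1}\le s_i/2$, the datum $y=Kx^\dagger+\delta_jz$ satisfies both conditions. Consequently

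$$\|R(y)-x^\dagger\|\ge\|x^\dagger-x^{(j-1)}\|-c_j/2\ge c_j/2\ge2^{j-1}\delta_j^\nu.\qquad□$$

## 5 Conclusions

Dividing the criterion of Ito, Jin and Takeuchi by $F(2\eta)^\gamma$ gives a rule whose a posteriori estimate under a variational source condition has no uncontrolled factor. For a regular solution and any $\gamma$ above the threshold (8), the rule attains the rate $O(\omega(\delta))$ for arbitrary noise. Below the threshold it does not converge. Under (16), the threshold can be estimated from the value function, and the resulting method also converges for nonregular solutions.

We have not treated the borderline case $\gamma=\gamma^\dagger$, and we claim no rate in $\delta$ for nonregular solutions, such as those with a logarithmic defect. The results concern global minimizers of $\Lambda_\gamma$. Their efficient computation and numerical performance remain to be studied.
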